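# A nearly smoothest mapping of a packed sequence of points onto a curve in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We seek the mapping of the plane with least thin plate bending energy that takes the points $x_1,\dots,x_n$, in order, onto a curve made of $m$ line segments and circular arcs. Three non-collinear points have prescribed images. The data are scaled into the unit disc, $\delta$ is a lower bound on their separation and on the area of the triangle of these three points, and $N=n+m+1/\delta$. We assume that the polygon through the data has length at most $cr$ in every disc of radius $r$. A deterministic algorithm is given that satisfies all the constraints exactly, and that attains the global minimum of the energy to within a factor $1+\varepsilon$, in $\{N\exp(\log^3(1/\varepsilon))\}^{O(c)}$ operations on real numbers. If the exponential time hypothesis is true, then the exponent of $N$ has to grow linearly with $c$, even for the factor $N^{1/12}$, and no algorithm is polynomial in both $N$ and $1/\varepsilon$, even for $c=9$.

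## 1. Introduction

Two images are often aligned by pairing some landmarks and interpolating the pairs by a thin plate spline (Bookstein, 1989). This spline is the interpolant $f:\mathbb R^2\to\mathbb R^2$ that minimizes the bending energy

$$J(f)=\int_{\mathbb R^2}|D^2f|^2, \tag{1.1}$$

the integrand being the sum of squares of all second derivatives. When the common feature of the images is a curve, the pairing is unknown. It is natural to let the images of the points slide along the curve until the energy is least, as in the method of Powell (1996) and the sliding landmarks of Bookstein (1997).

We study the following form of this calculation. Let $x_1,\dots,x_n$ be distinct points of $\mathbb R^2$. Let $\mathcal S=\{s(t):0\le t\le T\}$ be a continuous curve, parameterized by arc length, that has $m$ pieces. Each piece is a line segment or a circular arc of at most one turn. Given bounds $0\le\alpha_i\le\beta_i\le T$, we call $t\in\mathbb R^n$ feasible if

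$$t_1\le t_2\le\dots\le t_n\qquad\text{and}\qquad \alpha_i\le t_i\le\beta_i,\quad i=1,\dots,n. \tag{1.2}$$

We assume that feasible vectors exist, and we let $E^*$ be the least value over them of

$$E(t)=\min\{J(f): f(x_i)=s(t_i),\ i=1,\dots,n\}. \tag{1.3}$$

An ordinary landmark is a point with $\alpha_i=\beta_i$. Several curves can be treated together by joining them end to end and using the bounds to assign each point to its own curve. Some landmarks are needed, because a constant mapping has zero energy. We require three non-collinear ones, which we call the anchors.

The problem is not convex. The methods just mentioned, and the related one of Chui and Rangarajan (2003), iterate from a starting guess without a guarantee of global optimality. Powell (1998) obtains a starting guess by minimizing globally the largest displacement of a point, which is a different objective. Global solutions are also known when the energy is a sum of local terms along a contour or over a triangulated polygon (Felzenszwalb, 2005; Schoenemann and Cremers, 2010; Lähner et al., 2016). Those techniques do not apply to (1.3), which in general couples every pair of variables. On the negative side, Keysers and Unger (2003) prove that a discrete form of elastic image matching is NP-complete. We know of no earlier polynomial algorithm that finds $E^*$ to within a constant factor, even for points on a convex arc.

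Our results involve two quantities. We translate and scale the first picture so that $x_1=0$ and $\|x_i\|\le1$ for all $i$. We let $\delta\le1$ be a positive lower bound on the distances between the data points and on the area of the triangle of anchors, and we set

$$N=n+m+1/\delta .$$

Further, $\Gamma$ denotes the polygon $x_1x_2\cdots x_n$. We assume that a number $c\ge2$ is given such that $\Gamma$ is $c$-packed in the sense of Driemel, Har-Peled and Wenk (2012). This means that its length in any disc of radius $r$ is at most $cr$. For example, $c$ is bounded independently of $n$ if $\Gamma$ consists of a bounded number of convex arcs. There is no such restriction on $\mathcal S$.

The main result, Theorem 9, is that a feasible $t$ with $E(t)\le(1+\varepsilon)E^*$ can be found in

$$\big(N\,2^{\Lambda^3}\big)^{O(c)}\ \text{ operations},\qquad \Lambda=\log_2(1/\varepsilon), \tag{1.4}$$

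for any $0<\varepsilon\le\frac12$. An operation is an arithmetic operation, a comparison, a rounding to an integer, or the evaluation of an elementary function. The error is relative, however small $E^*$ may be. For fixed $c$, the work is a polynomial in $N$ whose degree does not depend on $\varepsilon$. Theorems 11 and 12 show, under the exponential time hypothesis, that the degree cannot be $o(c)$, and that the dependence on $1/\varepsilon$ cannot also be polynomial.

The method divides the plane into squares that become small near the data, and represents the mapping by a polynomial on each square. A suitable closed cut meets only about $c\log N$ squares. Allowing polynomially many choices on each of them would give the work $N^{O(c\log N)}$. Instead, we round each polynomial to a precision that is proportional to the square root of the energy nearby. Then the choice on one square leaves only a bounded number of choices on the next, so all the possibilities along a cut can be listed. High precision is needed only on the larger squares of a cut, because the cuts can be placed so that the other squares carry little energy.

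Several ingredients are borrowed. The squares are those of Whitney (1934), and similar decompositions are used for Sobolev interpolation by Fefferman, Israel and Luli (2014). The polynomials are blended as in Melenk and Babuška (1996). Dynamic programming over a dissection is due to Arora (1998) and Mitchell (1999), and Kisfaludi-Bak, Nederlof and Węgrzycki (2021) vary the precision on the cuts for the travelling salesman problem. Our slowly varying bound on the local energy imitates the frequency envelopes of Tao (2001). The proof of Theorem 11 follows the grid tiling pattern of Marx (2007).

Section 2 gives estimates for the optimal mapping, and Section 3 derives a finite problem from them. That problem is solved in Section 4. The lower bounds are the subject of Section 5.

## 2. Some properties of the smoothest mapping

The letter $C$ denotes positive absolute constants, which may differ between occurrences. We write $J_U(g)$ for the integral (1.1) restricted to $U$. If $U$ has diameter $\ell$, we define

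$$\|g\|_U^2=\int_U\big(|D^2g|^2+\ell^{-2}|Dg|^2+\ell^{-4}\|g\|^2\big).$$

For a square $Q$, its side is $\ell(Q)$, the concentric square of side $a\ell(Q)$ is $aQ$, and $Q^*=\frac54Q$.

Let $U$ be a disc, a square, or a frame $2Q\setminus\frac14Q$, with diameter $\ell$. Let $U'\subset U$ be any square of side at least $\ell/20$. The inequalities of Poincaré and Sobolev, after scaling, are

$$\min_{a\ \rm affine}\|g-a\|_U^2\le CJ_U(g), \tag{2.1}$$

$$\|g\|_U^2\le C\Big(J_U(g)+\ell^{-4}\int_{U'}\|g\|^2\Big), \tag{2.2}$$

$$\sup_U\|g\|\le C\ell\,\|g\|_U. \tag{2.3}$$

**Lemma 1** Let $\Delta\ge\delta$ be the area of the triangle of anchors. If $g$ vanishes at the anchors and $\rho\ge1$, then

$$\|g(x)\|\le C\rho^2\Delta^{-1}J(g)^{1/2},\qquad \|x\|\le\rho .$$

Further, any values at the data points that have norm at most $r$ can be interpolated by a function whose energy is at most $Cnr^2/\delta^2$.

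**Proof** By (2.1) and (2.3), some affine $a$ satisfies $\|g-a\|\le C\rho J(g)^{1/2}$ on the disc $\|x\|\le\rho$. The same bound holds for $\|a\|$ at the anchors. The barycentric coordinates of $x$ with respect to the anchors have moduli at most $2\rho/\Delta$, which gives the first assertion. For the second, place a smooth bump of radius $\delta/2$ at each data point. A bump of unit height has energy $C/\delta^2$. □

Let $A$ be the affine function that takes the anchors to their prescribed images, and define

$$h^*=\min_{t\ \rm feasible}\ \max_i\|s(t_i)-A(x_i)\|. \tag{2.4}$$

Apart from the bounds on the variables, this is the calculation of Powell (1998) for the points $A(x_i)$. Let $t^*$ minimize $E$, and let $A+u$ be the corresponding spline. Then $u$ vanishes at the anchors and $J(u)=E^*$. The two parts of Lemma 1 give the following remark at once.

**Corollary 2** If $\hat t$ attains the minimum (2.4), then

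$$(h^*)^2/(CN^2)\le E^*\le E(\hat t)\le CN^3(h^*)^2. \qquad\square$$

The number $h^*$ can be found in polynomial work. Following Powell (1998), one tests $h\ge h^*$ by giving each $t_i$ in turn the least value allowed by (1.2) and by $\|s(t_i)-A(x_i)\|\le h$. The outcome depends only on the ordering of the bounds, the ends of the pieces, and the ends of the intervals on which these inequalities hold. That ordering can change only when $h$ is the distance from some $A(x_i)$ to one of the following points:

- an end of a piece, or a point $s(\alpha_j)$ or $s(\beta_j)$;
- a point of a piece at which the distance from $A(x_i)$ is stationary;
- an isolated intersection of a piece with the perpendicular bisector of $A(x_i)$ and some $A(x_j)$.

It is sufficient to test these $O(n^2m)$ values and zero.

If $h^*=0$, the problem is solved. Otherwise, by Corollary 2, scaling the second picture by $2^k/h^*$ provides

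$$1\le E^*\le4 \tag{2.5}$$

for one of $O(\log N)$ known integers $k$. The algorithm tries all of them, and keeps the feasible $t$ with the least $E(t)$. Its bound on work will not depend on (2.5), so we assume (2.5) when analysing its accuracy.

We use the theorem of Duchon (1977) that $u$ has the form

$$u(x)=a(x)+\sum_{i=1}^n\lambda_i\,\phi(x-x_i),\qquad \phi(y)=\frac{\|y\|^2\log\|y\|}{8\pi}. \tag{2.6}$$

Here $a$ is affine, and the vectors $\lambda_i$ satisfy $\sum\lambda_i=0$ and $\sum\lambda_ix_i^T=0$. The same form allows $E(t)$ to be evaluated by solving linear equations. Since $\phi$ is the fundamental solution of the biharmonic equation, $u$ is biharmonic away from the data.

**Lemma 3** Let $0<\rho\le\frac12$. The energy of $u$ within distance $\rho$ of the data is at most $CN^5\rho$. Its energy in the region $\|x\|\ge1/\rho$ is at most $CN^4\rho^2$.

**Proof** Let $b_i$ be the scalar bump of unit height at $x_i$ from Lemma 1. Integration by parts shows that each component of $\lambda_i$ is the energy inner product of $b_i$ with that component of $u$. Hence $\|\lambda_i\|\le C/\delta$ and $\sum\|\lambda_i\|\le CN^2$.

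For $\|y\|\le3$ we have $|D^2\phi(y)|^2\le C/\|y\|$. The integral of $1/\|y\|$ over any disc of radius $\rho$ is at most $2\pi\rho$. Thus, by the triangle inequality, each of the $n$ discs carries energy at most $CN^4\rho$.

For $\|x\|\ge2$, expand $D^2\phi(x-x_i)$ to first order about $x_i=0$. The conditions on the $\lambda_i$ remove the constant and linear terms, and $|D^4\phi(y)|\le C\|y\|^{-2}$. Therefore $|D^2u(x)|\le CN^2\|x\|^{-2}$, and integration completes the proof. □

**Lemma 4** There is a space $\mathcal P$ of polynomial mappings that includes the affine ones, has dimension at most $C\Lambda$, and has the following property. If $v$ is biharmonic in the interior of $2Q$, then some $p\in\mathcal P$ satisfies $\|v-p\|_{Q^*}^2\le\varepsilon J_{2Q}(v)$.

**Proof** We take the biharmonic polynomials of degree at most a sufficiently large constant times $\Lambda$. There are at most four independent scalar ones that are homogeneous of each degree, so the dimension is as stated. The space is invariant under translation and scaling. Hence we may assume that $Q$ has unit side and centre $0$, and that $J_{2Q}(v)=1$.

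After subtracting an affine function, (2.1) and interior estimates give $\|v(x)\|\le C$ for $\|x\|\le0.98$. In polar coordinates, the $k$-th Fourier component of $v$ is smooth and biharmonic, so it has the form

$$(a_k+b_kr^2)\,r^{|k|}e^{\mathrm ik\vartheta}.$$

Its values at $r=0.95$ and $r=0.98$ show that $\|a_k\|+\|b_k\|\le C(0.95)^{-|k|}$. Now $Q^*$ lies in the disc $r\le0.9$. There the component and its first two derivatives are bounded by $C(1+k^2)(0.9/0.95)^{|k|}$. Truncation of the series gives $p$. □

## 3. A finite form of the calculation

Let $M$ be the least power of two that exceeds $C_0N/\varepsilon$, where $C_0$ is a sufficiently large absolute constant. We set

$$\omega=M^{-5},\qquad R=M^5,\qquad \tau=M^{-2},\qquad \Omega=[-R/2,R/2]^2 .$$

Starting from $\Omega$, we divide a square $Q$ into quarters whenever $\ell(Q)>\omega$ and $3Q$ contains a data point. All squares are closed. The final squares are called cells, and two different cells are neighbours if they touch.

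**Lemma 5** The sides of neighbours differ by at most a factor of two. A cell $Q$ has at most 12 neighbours, and no other cell meets the interior of $2Q$. Every cell $Q$ is within distance $C\ell(Q)$ of a data point, and there are at most $Cn\log M$ cells. The cells that meet $\partial\Omega$ have side $R/8$.

**Proof** Suppose that a neighbour of $Q$ has side at most $\ell(Q)/4$. Its parent $P$ touches $Q$ and has side at most $\ell(Q)/2$, so $3P\subset3Q$. Since $P$ was divided, $Q$ would have been divided too. This contradiction proves the first assertion. It follows that each of the 12 squares of side $\ell(Q)/2$ that surround $Q$ lies in a single cell or outside $\Omega$, which proves the second.

The parent of every cell was divided, which gives the bound on distance. Hence there are at most $Cn$ cells of each size. Finally, $3Q$ contains $x_1=0$ for every square of side at least $R/4$, but it misses the unit disc if $Q$ has side $R/8$ and meets $\partial\Omega$. □

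Fix a cell $Q_0$ at a corner of $\Omega$. We call $Q_0$ and the cells of side $\omega$ exceptional. If $Q$ is any other cell, then $u$ is biharmonic on $2Q$. Lemmas 3 and 5 provide

$$\sum_{Q\ \rm exceptional}J_{2Q}(u)+J_{\mathbb R^2\setminus\frac14\Omega}(u)\le C\varepsilon. \tag{3.1}$$

Next we construct a partition of unity. Fix a twice continuously differentiable piecewise polynomial of one variable, with values in $[0,1]$, that is one on $[-\frac12,\frac12]$ and zero outside $[-\frac58,\frac58]$. For $Q\ne Q_0$, let $\chi_Q$ be the scaled tensor product of this function that is one on $Q$ and zero outside $Q^*$. Let $\chi_{Q_0}\equiv1$. Order the cells with $Q_0$ last, and define

$$\theta_Q=\chi_Q\prod_{Q'\ {\rm before}\ Q}(1-\chi_{Q'}).$$

These functions are nonnegative, and they sum to one on $\mathbb R^2$. By Lemma 5, only the functions of $Q$ and its neighbours can be nonzero on a cell $Q$. Outside $\Omega$, only those of the 28 cells that meet $\partial\Omega$ can be nonzero. The same lemma shows that the derivatives of $\theta_Q$ of order $j\le2$ are bounded by $C\ell(Q)^{-j}$. The function $\theta_{Q_0}$ is zero on all the other cells, and is one outside $2\Omega$.

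For each cell we define two spaces. The space $\mathcal P_Q^0$ consists of the affine mappings. The space $\mathcal P_Q^1$ is $\mathcal P_Q^0$ if $Q$ is exceptional, and is $\mathcal P$ otherwise. We fix bases of them that are orthonormal for $\|\cdot\|_{Q^*}$.

A *state* of $Q$ is a triple $(k,\sigma,p)$, where $k\in\{0,1\}$, where $\sigma\in[1/M,M]$ is a power of two, and where $p\in\mathcal P^k_Q$. The coordinates of $p$ have to be integer multiples of $\varepsilon^k\sigma/\sqrt d$, with $d=\dim\mathcal P_Q^k$, and we require

$$J_{Q^*}(p)\le\kappa\sigma^2\qquad\text{and}\qquad\|p\|_{Q^*}\le M^{18}. \tag{3.2}$$

The absolute constant $\kappa$ is fixed in the proof of Lemma 7. The state is *coarse* if $k=0$ and *fine* if $k=1$. States $(k,\sigma,p)$ and $(k',\sigma',p')$ of neighbours $Q$ and $Q'$ are *compatible* if

$$\sigma\le8\sigma'\qquad\text{and}\qquad \ell(Q)^{-4}\int_{Q^*\cap Q'^*}\|p-p'\|^2\le\kappa\sigma^2, \tag{3.3}$$

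and if these conditions also hold with the two cells exchanged.

**Lemma 6** A cell has at most $M^C2^{C\Lambda^2}$ states, and they can be listed in work of this form. At most $C$ coarse states and $2^{C\Lambda^2}$ fine states are compatible with a given state of a neighbour.

**Proof** Fix $k$ and $\sigma$, and consider the lattice points in a ball of radius $C\sigma$ in $\mathcal P_Q^k$. The lattice cubes centred on them have diameter at most $\sigma$, so they lie in a ball of volume at most $(C\sigma/\sqrt d)^d$. Hence the number of points is at most $(C/\varepsilon^k)^d$. This is at most $C$ for $k=0$, and at most $2^{C\Lambda^2}$ for $k=1$. After enlarging the ball so that its centre is a lattice point, the points can be listed one coordinate at a time.

By (2.1) and (3.2), the polynomial of any state is within distance $C\sigma$ of an affine mapping of norm at most $CM^{19}\sigma$. The affine mappings form a space of dimension six. Therefore $M^C$ balls of radius $C\sigma$ cover all the possibilities, which proves the first assertion.

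A state of a neighbour $Q'$ leaves at most seven values of $\sigma$. Let $p$ and $\hat p$ belong to two states that are compatible with it and that have the same $k$ and $\sigma$. The set $Q^*\cap Q'^*$ contains a square of side $\ell(Q)/8$. Thus (2.2), (3.2) and (3.3) give $\|p-\hat p\|_{Q^*}\le C\sigma$, so one ball is sufficient. □

The parameters are made discrete too. Let $\mathcal G$ consist of the multiples of $\tau/2$ and the numbers $\alpha_1,\dots,\alpha_n$, and define

$$\mathcal T_i=\{t\in\mathcal G\cap[\alpha_i,\beta_i]:\ \|s(t)-A(x_i)\|\le M\}.$$

A piece of $\mathcal S$ meets a disc of radius $M$ in at most two parameter intervals, whose total length is at most $2\pi M$. Hence $\mathcal T_i$ has at most $CM^4$ elements, and they are easy to list.

Suppose that each cell has been given a state, with polynomial $p_Q$, and that each $t_i$ has been taken from $\mathcal T_i$. We put

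$$F=\sum_Q\theta_Q\,p_Q .$$

The choice is *admissible* if all neighbours have compatible states, if $t_1\le\dots\le t_n$, and if

$$\|A(x_i)+F(x_i)-s(t_i)\|\le\tau,\qquad i=1,\dots,n. \tag{3.4}$$

In that case $t$ is feasible. Further, Lemma 1 removes the residuals (3.4) by adding a function of energy at most $CN^3\tau^2$, so

$$E(t)^{1/2}\le J(F)^{1/2}+C\varepsilon. \tag{3.5}$$

**Lemma 7** There are numbers $\sigma_Q$, with $\sum_Q\sigma_Q^2\le C$, that have the following property. For every set $\mathcal C$ of cells, there is an admissible choice whose coarse cells are those of $\mathcal C$, and which satisfies

$$J(F-u)\le C\varepsilon+C\sum_{Q\in\mathcal C}\sigma_Q^2. \tag{3.6}$$

**Proof** Let $\operatorname{dist}(Q,Q')$ be the least number of steps between neighbours that lead from $Q$ to $Q'$. Define

$$e_Q=M^{-2}+\sum_{Q'}24^{-\operatorname{dist}(Q,Q')}J_{2Q'}(u),$$

and let $\sigma_Q$ be the least power of two with $\sigma_Q^2\ge e_Q$. In particular $J_{2Q}(u)\le\sigma_Q^2$.

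At most $12^j$ cells are at distance $j$ from a given cell, and the squares $2Q'$ have bounded overlap. Therefore $\sum\sigma_Q^2\le C$, and each $\sigma_Q$ is in $[1/M,M]$. Neighbours satisfy $e_Q\le24e_{Q'}$, so $\sigma_Q^2<96\sigma_{Q'}^2$. Since both numbers are powers of two, $\sigma_Q\le8\sigma_{Q'}$.

Give $Q$ the value $\sigma=\sigma_Q$, with $k=0$ if $Q\in\mathcal C$ and $k=1$ otherwise. Obtain $p_Q$ by projecting $u$ onto $\mathcal P_Q^k$ and rounding the coordinates. The rounding error has norm at most $\varepsilon^k\sigma_Q$. By (2.1), every cell satisfies

$$\|u-p_Q\|_{Q^*}^2\le C\sigma_Q^2 . \tag{3.7}$$

For fine cells, Lemma 4 and (2.1) give the better bounds

$$\|u-p_Q\|_{Q^*}^2\le\begin{cases}C\varepsilon\sigma_Q^2,&Q\text{ not exceptional},\\ C\varepsilon\sigma_Q^2+CJ_{2Q}(u),&Q\text{ exceptional}.\end{cases} \tag{3.8}$$

We check admissibility. The first part of (3.2) and the second part of (3.3) follow from (3.7) and the triangle inequality, provided that $\kappa$ is a sufficiently large absolute constant. Inequality (2.2) and Lemma 1 give $\|u\|_{Q^*}\le CR^2/(\omega\delta)\le CM^{16}$, so the second part of (3.2) holds too.

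Let $t_i$ be the greatest element of $\mathcal G$ that does not exceed $t_i^*$. This rounding preserves (1.2), and it moves $s(t_i^*)$ by at most $\tau/2$. Since $\|u(x_i)\|\le C/\delta$, we have $t_i\in\mathcal T_i$. If $\theta_Q(x_i)\ne0$, then $x_i\in Q^*$, so $Q$ has side $\omega$. Thus (2.3) and (3.7) imply

$$\|F(x_i)-u(x_i)\|\le C\omega\le\tau/2,$$

which establishes (3.4).

It remains to estimate $F-u=\sum\theta_Q(p_Q-u)$. The terms have bounded overlap, so the energy of the sum is at most $C$ times the sum of their energies. For $Q\ne Q_0$, the bounds on the derivatives of $\theta_Q$ give

$$J(\theta_Q(p_Q-u))\le C\|p_Q-u\|_{Q^*}^2 .$$

For $Q_0$, we apply (2.2) with $U=2\Omega\setminus\frac14\Omega$ and $U'=Q_0^*$. Because $p_{Q_0}$ is affine, the same bound holds after adding $CJ_{\mathbb R^2\setminus\frac14\Omega}(u)$. Now (3.6) follows from (3.1), (3.7) and (3.8). □

## 4. The algorithm and its analysis

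A *box* is a rectangle in $\Omega$ whose sides are parallel to the axes and whose corners have coordinates that are multiples of $\omega$. There are at most $M^C$ boxes. A *dissection* cuts $\Omega$ into two boxes, and continues recursively until only squares of side $\omega$ remain.

For a box $W$, let $\mathcal B(W)$ consist of the cells that meet $\partial W$ and their neighbours. Since $\partial W$ is connected, $\mathcal B(W)$ is connected under the neighbour relation.

**Lemma 8** There is an absolute constant $\kappa_1$ with the following property. For any numbers $\sigma_Q$, there exist a dissection and a set $\mathcal C$ of cells such that

$$\sum_{Q\in\mathcal C}\sigma_Q^2\le C\varepsilon\sum_Q\sigma_Q^2,$$

and such that every box $W$ of the dissection satisfies these conditions:

(a) $\mathcal B(W)$ has at most $\kappa_1c\log M$ cells;

(b) at most $\kappa_1c\Lambda$ of them are not in $\mathcal C$;

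(c) at most $\kappa_1c$ edges of $\Gamma$ meet $\partial W$.

**Proof** Let $W$ be a box whose longer side has length $L\ge2\omega$. We consider the cuts perpendicular to that side, at the multiples of $\omega$ in its middle third. There are at least $L/(6\omega)$ of them, and we say that they have scale $L$.

First we count the cells of a given side $\ell\le L$ that meet $W$. Each is within $C\ell$ of a data point that is within $CL$ of $W$. Let $Y$ be a maximal subset of these data points whose mutual distances are at least $\ell$. The number of cells is at most $C|Y|$. If $|Y|\ge2$, then $\Gamma$ has length at least $\ell/2$ in each of the disjoint open discs of radius $\ell/2$ about the points of $Y$. Hence packedness gives $|Y|\le CcL/\ell$, which is also true if $|Y|\le1$.

Each of these cells meets at most $2\ell/\omega$ of the cuts. Therefore, on average, a cut meets at most $Cc$ cells of side $\ell$. A comparison of areas shows that every cut meets at most $C$ cells of side greater than $L$.

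Next let an edge of $\Gamma$ meet $W$, and let $a$ be its length in the disc of radius $2L$ about the centre of $W$. Then $a\ge\min(\delta,L)\ge\omega$, so the edge meets at most $2a/\omega$ of the cuts. The lengths $a$ sum to at most $2cL$. Thus, on average, a cut meets at most $24c$ edges.

We call a cut good if it meets at most $Cc\log M$ cells, at most $Cc\Lambda$ cells of side at least $\varepsilon L/2$, and at most $Cc$ edges. By Markov's inequality, $C$ can be chosen so that at least half of the cuts are good. We form a random dissection by always choosing a good cut uniformly. We put $Q$ in $\mathcal C$ if $Q$ or one of its neighbours meets a cut whose scale exceeds $\ell(Q)/\varepsilon$.

Each side of a box of the dissection is part of a good cut or of $\partial\Omega$. The latter meets 28 cells and no edges, so (a) and (c) hold. If $Q\notin\mathcal C$, and if $Q$ or a neighbour meets a cut of scale $L$, then $\ell(Q)\ge\varepsilon L$. The cell that meets the cut therefore has side at least $\varepsilon L/2$, so (b) holds too.

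Finally we bound the probability that a given cell $Q$, of side $\ell$, is in $\mathcal C$. Its neighbours lie in $5Q$. Until $5Q$ is met by a cut, the set $5Q\cap\Omega$ stays in a nested sequence of boxes. Their scales never increase, and they are multiplied by at most $2/3$ in every two steps. Thus $Q\in\mathcal C$ implies that the first cut to meet $5Q$ has scale greater than $\ell/\varepsilon$.

At a box of scale $L$, at most $6\ell/\omega$ cuts meet $5Q$, and at least $L/(12\omega)$ cuts are good. Hence the conditional probability of meeting $5Q$ is at most $72\ell/L$. Along any nested sequence, the sum of these bounds over $L>\ell/\varepsilon$ is at most $432\varepsilon$. It follows that the expectation of $\sum_{\mathcal C}\sigma_Q^2$ is at most $432\varepsilon\sum\sigma_Q^2$, so some outcome has the required properties. □

The algorithm does not know the numbers $\sigma_Q$ of Lemma 7. Instead, it considers all dissections at once.

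**Theorem 9** Let the constraints (1.2) be consistent and include three non-collinear anchors, let $\Gamma$ be $c$-packed, and let $0<\varepsilon\le\frac12$. A deterministic algorithm finds a feasible $t$ with $E(t)\le(1+\varepsilon)E^*$ in the number of operations (1.4).

**Proof** The variables are the states of the cells and the parameters $t_i\in\mathcal T_i$. The objective is the sum of the following terms.

- Each cell $Q$ has the term $J_Q(F)$, which is replaced by $+\infty$ if $Q$ is incompatible with a neighbour. It involves the states of $Q$ and its neighbours, and it is located at the lower left corner of $Q$.
- Each index $i$ has a term that is located at $x_i$. It is zero if the $i$-th condition (3.4) holds and, for $i>1$, if $t_{i-1}\le t_i$. Otherwise it is $+\infty$. It involves these parameters, and the states of a cell containing $x_i$ and of its neighbours.
- The exterior term is $J_{\mathbb R^2\setminus\Omega}(F)$. It involves the states of the cells that meet $\partial\Omega$, and it belongs to no box.

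The sum is $J(F)$ for admissible choices, and is $+\infty$ otherwise. Since $F$ is affine outside $2\Omega$, each energy term is found by integrating polynomials of degree $O(\Lambda)$ over a bounded number of rectangles.

A term belongs to the box $W$ if its location is in $W$ but not on the top or right side. A variable is *shared* by $W$ if it occurs both in a term that belongs to $W$ and in a term that does not.

If $t_i$ is shared, then the edge $x_ix_{i+1}$ meets $\partial W$. If the state of $Q$ is shared, then the union of $Q$ and its neighbours contains a point of $W$ and a point that is not interior to $W$. In the case of the exterior term, the latter point is on $\partial\Omega$. The union is connected, so it meets $\partial W$, which means that $Q\in\mathcal B(W)$.

We form a list $\mathcal L(W)$ of assignments to the shared variables. It is empty if (a) or (c) of Lemma 8 fails. Otherwise we take all compatible assignments of states to $\mathcal B(W)$ that have at most $\kappa_1c\Lambda$ fine cells. We combine them with all values of the shared parameters, and retain only the shared variables.

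To generate the list, first decide which cells are fine, and then choose the states along a spanning tree of $\mathcal B(W)$. Every cell after the first has a neighbour whose state is known already. By Lemma 6, the number of possibilities, including those for the parameters, is at most

$$2^{|\mathcal B(W)|}\cdot M^C2^{C\Lambda^2}\cdot C^{|\mathcal B(W)|}\cdot\big(2^{C\Lambda^2}\big)^{\kappa_1c\Lambda}\cdot(CM^4)^{\kappa_1c}\ \le\ \big(M2^{\Lambda^3}\big)^{Cc}. \tag{4.1}$$

We compute numbers $V(W,z)$, for $z\in\mathcal L(W)$, in order of increasing area of $W$. A square of side $\omega$ has at most two terms. For such a box, $V(W,z)$ is the least sum of these terms over their unshared variables, of which there are boundedly many. For a larger box we set

$$V(W,z)=\min\{V(W_1,z_1)+V(W_2,z_2)\}. \tag{4.2}$$

The minimum is over all cuts of $W$ into boxes $W_1$ and $W_2$, and over all $z_j\in\mathcal L(W_j)$ such that $z$, $z_1$ and $z_2$ agree on common variables. An empty minimum is $+\infty$. Finally we minimize the sum of $V(\Omega,z)$ and the exterior term, all of whose variables are shared by $\Omega$. The total work is a fixed power of (4.1), so it has the form (1.4).

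Any variable that occurs in terms of both $W_1$ and $W_2$ is shared by both. Any variable that is shared by $W$ is shared by at least one of them. By induction, therefore, each finite $V(W,z)$ is the sum of the terms of $W$ under a single assignment that extends $z$. Tracing back through (4.2) gives an admissible choice whose value of $J(F)$ is the computed minimum, whenever that minimum is finite.

Now take the numbers $\sigma_Q$ from Lemma 7, the dissection and the set $\mathcal C$ from Lemma 8, and then the admissible choice of Lemma 7 for this $\mathcal C$. It satisfies $J(F-u)\le C\varepsilon$. For every box $W$ of the dissection, its restriction to the shared variables is in $\mathcal L(W)$. Induction over the dissection shows that the computed minimum is at most its value of $J(F)$. Hence, by (3.5) and (2.5), the output satisfies

$$E(t)^{1/2}\le J(u)^{1/2}+C\varepsilon^{1/2}\le(1+C\varepsilon^{1/2})\,(E^*)^{1/2}.$$

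Replacing $\varepsilon$ by $\varepsilon^2/C$ gives the stated accuracy, and it preserves the form of (1.4). □

## 5. Limits on efficiency

In this section running times refer to Turing machines. All the instances have rational data, and the pieces of $\mathcal S$ are parallel to the axes.

The exponential time hypothesis (ETH) of Impagliazzo, Paturi and Zane (2001) states that, for some $\gamma>0$, the 3-satisfiability problem in $v$ variables cannot be solved in time $O(2^{\gamma v})$. We use two known consequences for finding a $k$-clique in a graph with vertices $1,\dots,\nu$ (Chen, Huang, Kanj and Xia, 2006). No algorithm takes time $g(k)\nu^{o(k)}$ with $g$ computable. Further, there is no constant $\gamma'$ such that time $O(\nu^{\gamma'})$ is sufficient for every fixed $k$. We may assume that $\nu$ is large and that $3\le k\le\nu$.

Both constructions give each data point its own target curve. We form $\mathcal S$ by joining the targets in sequence, and we let $[\alpha_i,\beta_i]$ be the parameter interval of the $i$-th target. Then the ordering conditions hold automatically. The first three data points are the anchors $(0,0)$, $(1,0)$ and $(0,1)$, and each of them is mapped to the origin.

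**Lemma 10** For each $Z\ge1$ there is an integer $H$, with $Z<H\le CZ$, that has the following property. If $f$ vanishes at these anchors and $J(f)\le Z$, then on the unit disc $\|f\|<H$, and $\|f(x)-f(y)\|<\frac14$ whenever $\|x-y\|\le1/H$.

**Proof** Lemma 1 and (2.2) give $\|f\|_U\le CZ^{1/2}$ for the unit disc $U$. Sobolev's embedding then provides $\|f\|\le CZ^{1/2}$ and $\|f(x)-f(y)\|\le C(Z\|x-y\|)^{1/2}$. Take $H$ to be a large constant multiple of $\lceil Z\rceil$. □

A *comb* with $\mu$ teeth is the curve that runs up and down the segments $\{j\}\times[-H,H]$, $j=1,\dots,\mu$, passing between them at the heights $\pm H$. Suppose that successive points of a sequence are at most $1/H$ apart, and that they all have this target. If $f=(f_1,f_2)$ meets the targets and $J(f)\le Z$, then Lemma 10 shows that $f_1$ takes a single integer value in $[1,\mu]$ on the whole sequence.

**Theorem 11** Consider the task of finding a feasible $t$ with $E(t)\le N^{1/12}E^*$. If P $\ne$ NP, it cannot be done in time polynomial in $N$ when $c$ is unrestricted. If ETH holds, it cannot be done in time $g(c)N^{o(c)}$ for any computable $g$.

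**Proof** Given a graph and $k$, let $Z=\nu^7$, and let $z_a=\frac14+\frac a{4(k+1)}$ for $a=1,\dots,k$. We take the $k$ horizontal segments $[\frac14,\frac12]\times\{z_a\}$ and the $k$ vertical segments $\{z_b\}\times[\frac14,\frac12]$. The data after the anchors are the points of these segments whose coordinates are multiples of $1/(4(k+1)H)$. They are listed one segment at a time, without repeating the crossings. Thus $\Gamma$ consists of $O(k)$ straight parts, so we can take $c=O(k)$.

Away from the crossings, a point on a horizontal segment has a comb with $\nu$ teeth as its target. A point on a vertical segment has that comb with its coordinates exchanged.

At the crossing $(z_b,z_a)$, we say that a pair of vertices $(v,w)$ is allowed if $a=b$ and $v=w$, or if $a\ne b$ and $vw$ is an edge. The target travels along lines on which one coordinate is half an odd integer, and makes an excursion of length $\frac12$ to each allowed pair and back. It has $O(\nu^2)$ pieces. Its distance from every other integer point is at least $\frac12$ in the maximum norm. Altogether $N\le C\nu^{11}$.

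Suppose that $f$ meets the targets and $J(f)\le Z$. Away from the crossings, $f_1$ has a constant value $v_a$ at the data of the $a$-th horizontal segment, and $f_2$ has a constant value $w_b$ at the data of the $b$-th vertical segment. At their crossing, $f$ differs from $(v_a,w_b)$ by less than $\frac14$ in each coordinate, so this pair is allowed. Therefore $v_a=w_a$ for all $a$, and $v_1,\dots,v_k$ is a clique. It can be read from $t$.

Conversely, let $v_1,\dots,v_k$ be a clique. Disjoint bumps of width about $1/k$ give a function $\psi$ with $\psi(z_a)=v_a$ and $|\psi|\le\nu$, whose first two derivatives are bounded by $C\nu k^2$. Multiply the mapping $(\xi,\eta)\mapsto(\psi(\eta),\psi(\xi))$ by a fixed smooth function of compact support that is one on $[\frac14,\frac12]^2$ and zero at the anchors. The product meets all the targets, so $E^*\le C\nu^6$.

In this case $N^{1/12}E^*\le Z$ for large $\nu$. Thus an algorithm for the stated task finds a $k$-clique whenever there is one, which proves both assertions. □

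Corollary 2 shows that the minimax calculation (2.4) always achieves the factor $CN^5$. For unrestricted data, therefore, a polynomial algorithm can improve the exponent of this factor, but it cannot remove it unless P $=$ NP.

**Theorem 12** If ETH holds, then no algorithm finds a feasible $t$ with $E(t)\le(1+\varepsilon)E^*$ in time polynomial in $N$ and $1/\varepsilon$, even when $c=9$.

**Proof** Fix $k$. In this proof the constants in $O(\cdot)$ may depend on $k$.

We introduce $q=k(k-1)/2$ blocks, one for each pair of positions in the clique. A label of a block assigns the two ends of an edge to its two positions. The labels are numbered $1,\dots,\mu$, with $\mu\le\nu^2$. For blocks $a\ne b$, let $z_{ab}$ be the vertex that the label of $a$ assigns to their common position, or zero if they have none. The labels describe a clique exactly when the integer

$$\Pi=\sum_{a<b}(z_{ab}-z_{ba})^2$$

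is zero. We are going to make $\Pi$ appear in the energy of $f_2$.

Give each block $r=2q^2+1$ special points. Consider the scalar functions that vanish at the anchors, with the norm $J^{1/2}$. Their reproducing kernel is obtained from $\phi(x-y)$ by subtracting the affine interpolant at the anchors, first in $x$ and then in $y$ (Meinguet, 1979). Let $G$ be the positive definite matrix of this kernel at the special points. The least energy for a vector $y$ of values at these points is $\langle y,y\rangle$, where $\langle y,y'\rangle=y^TG^{-1}y'$.

We claim that, for a dense open set of positions of the special points, all the off-diagonal $r\times r$ blocks of $G^{-1}$ are nonsingular. By Jacobi's identity, the $(a,b)$ block is nonsingular if and only if the minor of $G$ that omits the rows of $b$ and the columns of $a$ is nonzero. This minor is real analytic on the connected set of configurations of distinct points that avoid the anchors. When the points of $b$ tend to those of $a$, it tends, up to sign, to the determinant of a positive definite kernel matrix. Hence it is not identically zero, and the claim follows.

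We fix rational special points with this property. We take them so close to equally spaced points of $[\frac14,\frac12]\times\{\frac14\}$ that the polygon through them has slopes in $[-1,1]$, each block being consecutive. This polygon and the three initial edges from the anchors will be $\Gamma$. It is 9-packed, because $6+2\sqrt2<9$.

Next we choose vectors $e_{ab}$, $1\le a,b\le q$, where $e_{ab}$ is supported in block $a$. We require

$$\langle e_{ab},e_{ba}\rangle=-1\quad(a\ne b),\qquad \langle e_{aa},e_{aa}\rangle=1,$$

and we require all other pairs of different vectors to be orthogonal. Take the pairs $\{a,b\}$ in turn. In any block, the vectors that are orthogonal to all previous choices form a subspace of dimension greater than $r/2$. A nonsingular bilinear form cannot vanish on the product of two such subspaces, so $e_{ab}$ and $e_{ba}$ exist. The vectors $e_{aa}$ are chosen last.

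For each label of block $a$, define

$$y_a=\sum_{b\ne a}z_{ab}e_{ab}+w_ae_{aa},\qquad w_a^2=B+\sum_{b\ne a}z_{ab}^2\big(1-\langle e_{ab},e_{ab}\rangle\big),$$

where the positive integer $B=O(\nu^2)$ makes every $w_a^2$ at least one. Then $y=\sum_ay_a$ satisfies

$$\langle y,y\rangle=qB+\Pi .$$

Replace each entry of $\nu^3y_a$ by an integer within distance one of it. We call this integer the height of that special point for that label. The $e_{ab}$ do not depend on the graph. They can be formed from the entries of $G$ by rational operations and square roots, so the heights can be computed in polynomial time. The least energy of a scalar function that takes these heights is

$$\nu^6(qB+\Pi)+O(\nu^4). \tag{5.1}$$

Let $Z=\nu^6(qB+\frac12)$. Divide every edge between consecutive special points of the same block into $2H$ equal parts, and give the new points a comb with $\mu$ teeth as target. The target of a special point is a staircase that, above $[j-\frac12,j+\frac12]$, has the height of that point for the label $j$. These data satisfy $N=O(\nu^{10})$.

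If $f$ meets the targets and $J(f)\le Z$, then $f_1$ selects a single label on each block. By Lemma 10, $f_2$ takes the corresponding heights at the special points. For large $\nu$, expression (5.1) forces $\Pi=0$, so $t$ reveals a clique.

Conversely, given a clique, let $f_2$ be the function of least energy for its heights. Let $f_1$ be a combination of fixed smooth functions that equals the label of each block along the polygon of that block, and that vanishes at the anchors. Its energy is $O(\nu^4)$. Thus $J(f)\le\nu^6(qB+\frac14)$ for large $\nu$. Lemma 10 gives $|f_2|<H$ at the data, so $f$ meets all the targets.

The choice $\varepsilon=1/(8qB)$ now provides $(1+\varepsilon)E^*\le Z$, and $N/\varepsilon=O(\nu^{12})$. An algorithm of the stated kind would therefore find $k$-cliques in polynomial time, with an exponent that is independent of $k$. This contradicts ETH. □

The constants in Theorem 9 are large, and we have not implemented the algorithm. As is usual with thin plate splines, the mapping is not required to be one-to-one. Two questions remain open. One is whether the dependence on $1/\delta$ can be replaced by a dependence on $\log(1/\delta)$. The other is whether the power $\Lambda^3$ in (1.4) can be reduced, although Theorem 12 is evidence that it cannot become $\Lambda$.
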